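\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27truemm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title{Approximating TTP-2 within a Constant Number of Tours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TTP-2 asks for a double round-robin tournament of $n$ teams with minimum total traveling distance, in which no home stand or road trip has more than two games.
The best known algorithms for metric distances have ratio $1+\Theta(1/n)$ against the independent lower bound $\LB$.
We obtain an additive guarantee.
For metric distances and every even $n\ge 64$, a deterministic $O(n^3)$-time algorithm finds a tournament of total distance at most $\LB+24\tau$, where $\tau$ is the length of a shortest traveling salesman tour.
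A term $\tau$ is necessary on some instances.
In Euclidean space of fixed dimension $\kappa$, the ratio becomes $1+O(\rho^{1/\kappa}n^{-1-1/\kappa})$, where $\rho$ is the diameter divided by the average distance.
For uniformly random venues in the unit cube of fixed dimension $\kappa\ge2$, we prove that the optimum exceeds $\LB$ by $\Theta(n^{1-1/\kappa})$ with high probability.
The algorithm also improves the best known ratios for general metrics.
\end{abstract}

\section{Introduction}
The \textit{traveling tournament problem} (\textit{TTP}) of Easton \textit{et al.}\ \cite{Easton} is the standard model of travel in sports scheduling.
An even number $n$ of teams play a double round-robin tournament, that is, every team plays once at the venue of every other team.
The sum of the distances traveled by the teams is to be minimized under the following rules.
\begin{itemize}
\item \textit{Fixed-game-time}: There are $2(n-1)$ days, and every team has one game on each of them.
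\item \textit{No-repeat}: The two games between two teams are not on consecutive days.
\item \textit{Direct-traveling}: A team starts and finishes at home, and moves directly from the venue of each game to that of the next.
\item \textit{Bounded-by-$k$}: No team has more than $k$ home games in a row or more than $k$ away games in a row.
\end{itemize}
This problem is called \textit{TTP-$k$}.
Throughout the paper, the distances $d(x,y)$ between the venues are metric; distinct teams may be at distance zero.

TTP-3 is NP-hard \cite{TW11}, and we refer to the survey \cite{Survey} for $k\ge3$.
For $k=2$, approximation algorithms are analyzed against the \textit{independent lower bound} $\LB$ of Campbell and Chen \cite{CC}, which is the total distance if every team could choose its itinerary alone.
We call the amount by which a tournament exceeds $\LB$ its \textit{extra distance}.
The extra distance can be made zero if teams are allowed idle days \cite{BW,CC}, but in general not in TTP-2 \cite{TW12}.

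For $n\equiv0\pmod 4$, Thielen and Westphal \cite{TW12} obtained the ratio $1+16/n$.
Xiao and Kou \cite{XK} reduced it to about $1+4/n$, and Zhao and Xiao \cite{ZX22} to $1+3/n$; see also \cite{CR} for small $n$.
For $n\equiv2\pmod4$, Imahori \cite{Imahori} obtained $1+24/n$, and Zhao and Xiao obtained about $1+12/n$ \cite{ZX21} and then $1+5/n$ \cite{ZX22}.
The last algorithm takes $O(n^4)$ time when derandomized.
Kanaya and Takazawa \cite{KT} achieved $1+9/n$ deterministically in $O(n^3)$ time.

Our starting point is the analysis in \cite{KT}, which sorts the extra distance into three types: (A) distances from four fixed teams to all other teams, (B) edges of a cycle, and (C) edges of a minimum weight perfect matching.
With a suitable numbering of the teams, Types (B) and (C) are $O(\tau)$, where $\tau$ is the length of a shortest Hamilton cycle \cite{Imahori}.
Type (A) can be much larger.
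For $n$ random points in the unit square it is $\Theta(n)$, whereas $\tau=\Theta(\sqrt n)$.
No numbering removes this term, because in that tournament a fixed team makes about $n/2$ road trips of a single game.
This raises the question of whether every tournament has to pay Type (A).

We show that it does not.
Our results hold for every even $n\ge64$.
\begin{itemize}
\item The optimal value satisfies $\OPT\le\LB+16\tau$, and a tournament of distance at most $\LB+24\tau$ can be found deterministically in $O(n^3)$ time (Theorems \ref{thm:main}--\ref{thm:time}).
Some instances have $\OPT\ge\LB+\tau$ (Theorem \ref{thm:tight}).
\item Let the venues lie in $\mathbb R^\kappa$ with $\kappa$ fixed, and let $\rho$ be their diameter divided by their average distance.
Then the approximation ratio is $1+O(\rho^{1/\kappa}n^{-1-1/\kappa})$, and this order is best possible against $\LB$ (Theorems \ref{thm:ratio} and \ref{thm:tight}).
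The ratio is $1+o(1/n)$ whenever $\rho=o(n)$.
For bounded $\rho$, it is $1+O(n^{-3/2})$ in the plane and $1+O(n^{-2})$ on a line.
\item For uniformly random venues in $[0,1]^\kappa$ with fixed $\kappa\ge2$, we have $\OPT-\LB=\Theta(n^{1-1/\kappa})$ with probability tending to one (Theorem \ref{thm:random}).
\end{itemize}
As a by-product, the ratio for general metrics is $1+5/(2n)$ for $n\equiv0\pmod4$ and $1+7/(2n)$ for $n\equiv2\pmod4$.

The results rest on a new tournament, in which almost every deviation from an optimal itinerary is between venues that are close in the numbering.
Several of its ingredients are known.
Pairing the teams by a matching, and the two four-day super-games, come from \cite{TW12,XK,ZX22}.
Numbering along a Hamilton cycle comes from \cite{TW12,Imahori}, and random numbering from \cite{ZX22}.
The new points are the following two.
Pairs of teams exchange their home-away patterns with nearby pairs instead of a fixed pair.
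For $n\equiv2\pmod4$, the remaining pair runs one day out of step with the others, so that they can visit it with no extra distance.

\section{Preliminaries}
\subsection{Lower Bound}\label{sec:lb}
Let $V$ be the set of teams, and let $M$ be a minimum weight perfect matching on $V$.
Put $D(z)=\sum_{x\in V}d(z,x)$ and $\Delta=\sum_{z\in V}D(z)$.
The weight of a multiset $J$ of edges is denoted by $d(J)$.

Fix a feasible tournament and a team $z$.
A \textit{road trip} is a maximal sequence of consecutive away games.
Let $J_z$ contain the edge $xy$ for every road trip of $z$ to two teams $x,y$, and the edge $zx$ for every road trip to a single team $x$.
The traveling distance of $z$ is exactly $D(z)+d(J_z)$.
In $J_z$, every team other than $z$ has degree one, and hence $z$ has odd degree.

A multigraph in a metric space whose set of odd-degree vertices is $V$ contains edge-disjoint paths pairing up $V$.
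Its weight is therefore at least $d(M)$.
Thus
\[
\ex(z):=d(J_z)-d(M)\ge0 .
\]
The total distance equals $\LB+\sum_z\ex(z)$, where $\LB=\Delta+n\cdot d(M)$ is the bound of \cite{CC}.

\subsection{Slots and Super-Games}\label{sec:games}
Each of the $m=n/2$ edges of $M$ is called a \textit{super-team}.
We write $u=\{u^1,u^2\}$, call $u^1$ the \textit{first team} of $u$, and put
\[
d(u)=d(u^1,u^2),\qquad \delta(u,v)=d(u^1,v^1).
\]

The days are divided into \textit{slots} of four days, followed by a \textit{last slot} of six days.
A four-day slot consists of two \textit{halves} of two days.
At the beginning of each slot, a super-team has a \textit{sign}; the one exception is introduced in Section \ref{sec:odd}.
Sign $+$ means that its teams play away on the next day, and played at home on the previous day if there is one.
Sign $-$ means the opposite.
Hence no home stand or road trip of these teams crosses a boundary between slots, and it suffices to check the bounded-by-2 constraint inside each slot.

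Let A and H stand for an away game and a home game.
In a four-day slot, unless it is in a switch as defined below, a super-team of sign $+$ plays AAHH, one of sign $-$ plays HHAA, and the sign is kept.
Suppose that $u$ is away and $v$ is at home in some half.
For $i\in\{1,2\}$, the \textit{visit} $u\to_i v$ consists of the two games of $u^i$ at $v^1$ and $v^2$.
We call $i$ its \textit{layer} and $v$ its \textit{host}.
The order of the two games is given by the \textit{mode} of the slot.
In the \textit{straight} mode $u^i$ plays at $v^i$ first, and in the \textit{crossed} mode it plays at $v^{3-i}$ first.
In either mode, $v$ can receive one visit of each layer in the same half.
The visit puts the edge $v\in M$ into $J_{u^i}$, and so it causes no extra distance.

We use three kinds of super-games between a super-team $u$ of sign $+$ and a super-team $v$ of sign $-$.

\paragraph{Normal super-games:}
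The first half contains $u\to_1v$ and $u\to_2v$, and the second half contains $v\to_1u$ and $v\to_2u$.

\paragraph{Switches:}
The eight games between $u$ and $v$ are played as on the left of Table \ref{tab:games}, with the patterns of a left super-game in \cite{ZX22,KT}.
Afterwards $u$ has sign $-$ and $v$ has sign $+$.
The extra distance is
\begin{equation}\label{eq:switch}
\sum_{i,j}d(u^i,v^j)-2d(v)\le4\delta(u,v)+2d(u).
\end{equation}

\paragraph{Last super-games:}
In the last slot, all twelve games among the four teams are played as on the right of Table \ref{tab:games}.
The extra distance is
\begin{equation}\label{eq:last}
2d(u^2,v^1)+d(u^1,v^2)+d(u^2,v^2)-d(u)-2d(v)\le4\delta(u,v)+2d(u).
\end{equation}

\begin{table}[ht]
\centering
\caption{A switch (left) and a last super-game (right). Away games are marked with @.}
\label{tab:games}
\medskip
$\begin{array}{c|cccc}
u^1&@v^1&v^2&v^1&@v^2\\
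u^2&@v^2&v^1&v^2&@v^1\\
v^1&u^1&@u^2&@u^1&u^2\\
v^2&u^2&@u^1&@u^2&u^1
\end{array}
\qquad
\begin{array}{c|cccccc}
u^1&@v^1&@u^2&v^2&v^1&@v^2&u^2\\
u^2&@v^2&u^1&@v^1&v^2&v^1&@u^1\\
v^1&u^1&@v^2&u^2&@u^1&@u^2&v^2\\
v^2&u^2&v^1&@u^1&@u^2&u^1&@v^1
\end{array}$
\end{table}

A switch or a last super-game puts four edges outside $M$ into the sets $J_z$.
When we count games, we regard it as containing the four visits between $u$ and $v$.

\section{Our Algorithm}
Let $q=\lfloor n/4\rfloor\ge16$ and $[q]=\{1,\ldots,q\}$.
The super-teams are named $a_1,\ldots,a_q,b_1,\ldots,b_q$, with one more super-team $w$ if $n=4q+2$.
We first construct a tournament on these names, which depends only on $n$.
We then assign the edges of $M$ to the names.

\subsection{Construction of the Tournament for $n\equiv0\pmod4$}\label{sec:even}
The $a_p$ and the $b_p$ first run two copies of the circle method, and then play against each other.
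This is the classical doubling construction of one-factorizations (see \cite{MR}).
In the circle method with one idle round, home and away can alternate for every participant \cite{FM}.
We fill the idle round with a switch between the two copies.

Initially, $a_p$ has sign $(-1)^p$ and $b_p$ has the opposite sign.
In this subsection all slots are straight.

\paragraph{The circle phase:}
Let $h=\lfloor q/2\rfloor$.
Define a permutation $\lambda$ of $[q]$ and a map $\theta\colon[q]\to[q]$ by
\[
\lambda(p)=\begin{cases}p/2&(p\text{ even}),\\ h+(p+1)/2&(p\text{ odd}),\end{cases}
\qquad
\theta(p)=\begin{cases}2\lambda(p)&(p\text{ even}),\\ 2\lambda(p)-q&(p\text{ odd}).\end{cases}
\]
Note that $\theta(q)=q$.
The phase has $q$ slots, called \textit{rounds} $1,\ldots,q$.
Round $r$ contains the following super-games.
\begin{itemize}
\item If $p\ne p'$ and $\lambda(p)+\lambda(p')\equiv r\pmod q$, then $a_p,a_{p'}$ play a normal super-game, and so do $b_p,b_{p'}$.
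\item If $\theta(p)=r$, then $a_p,b_p$ play a switch, except that $a_q,b_q$ play a normal super-game.
\end{itemize}
Every super-team plays once in each round, and $a_p,b_p$ always have opposite signs.
We check that the opponents in the first item have opposite signs too.
If $p$ and $p'$ have the same parity, then $\theta(p)+\theta(p')=2r$ and $\theta(p)\ne\theta(p')$.
Hence exactly one of them has switched before round $r$.
If they have different parities, then $\theta(p)+\theta(p')$ is $2r+q$ or $2r-q$.
In the former case both values exceed $r$, and neither has switched.
In the latter case both values are less than $r$, and both have switched.

Put
\[
\varepsilon=(-1)^q,\qquad K=\{p\in[q-1]\mid p\equiv q \pmod 2\},\qquad K'=[q]\setminus K,
\]
so that $|K|=\lceil q/2\rceil-1\le(q-1)/2$.
After round $q$, the sign of $a_p$ is $-\varepsilon$ for $p\in K$ and $\varepsilon$ for $p\in K'$.

\paragraph{The sorting slot:}
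Let $\pi$ map each element of $K$ to its cyclic predecessor in $K$, and each element of $K'$ to its cyclic successor in $K'$.
Then $a_p$ and $b_{\pi(p)}$ have opposite signs.
They play a switch if $p\in K$, and a normal super-game if $p\in K'$.
From now on, every $a_p$ has sign $\varepsilon$ and every $b_p$ has sign $-\varepsilon$.

\paragraph{The bipartite phase:}
Let $\sigma(p)=p-1$ for $p>1$ and $\sigma(1)=q$.
For each $p$, the three indices $p,\pi(p),\sigma(p)$ are distinct.
The pairs $a_pb_{p'}$ with $p'\notin\{p,\pi(p),\sigma(p)\}$ thus form a $(q-3)$-regular bipartite graph.
By K\H onig's theorem it decomposes into $q-3$ perfect matchings.
Each of them gives one slot of normal super-games.

\paragraph{The last slot:}
For each $p$, the super-teams $a_p$ and $b_{\sigma(p)}$ play a last super-game.

\medskip
The tournament has $4(q+1+q-3)+6=2n-2$ days.
Any two super-teams meet in exactly one super-game, and the games inside the super-teams are in the last slot.
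No super-game contains a repeat or three consecutive home or away games.
The tournament is therefore feasible.

\subsection{Construction of the Tournament for $n\equiv2\pmod4$}\label{sec:odd}
We insert $w$ into the tournament above.
As in \cite{Imahori,ZX22}, the two teams of $w$ have complementary patterns, and $w$ has no sign.
In every four-day slot, $w^1$ plays AHHA and $w^2$ plays HAAH.
These patterns satisfy the bounded-by-2 constraint when repeated.
In each half, one team of $w$ is at home on the first day and the other on the second day.
This allows two more kinds of visits.
\begin{itemize}
\item In $u\to_iw$, team $u^i$ plays on each day of the half at the team of $w$ that is at home. This causes no extra distance.
\item In $w\to_iv$, on each day of the half the away team of $w$ plays at the team of $v$ at which a visitor of layer $i$ would play.
\end{itemize}
A half gives every team one game per day if each away super-team makes one visit of each layer, each home super-team receives one of each layer, and $w$ makes one visit and receives one.
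To \textit{divert} a visit $u\to_iv$ is to replace it with $u\to_iw$ and $w\to_iv$.
A diverted visit has to be played at another time, as in the prolongation of a Latin square.
For this purpose we add an \textit{opening slot} before round 1 and a \textit{repair slot} between round $q$ and the sorting slot.
The bipartite phase will be one slot shorter.

Let $s=\min K$ and $s'=\min K'$, so that $\{s,s'\}=\{1,2\}$.
We choose three permutations, in this order:
\begin{itemize}
\item $\psi$ on $[q]$, preserving $K$ and $K'$, with $\psi(p)\notin\{p,\pi(p),\sigma(p)\}$;
\item $\chi$ on $[q]\setminus\{s,q\}$, preserving $K\setminus\{s\}$ and $K'\setminus\{q\}$, with $\chi(p)\notin\{p,\pi(p),\sigma(p)\}$;
\item $\varphi$ on $[q]$, preserving parity, with $\varphi(p)\notin\{p,\pi(p),\sigma(p)\}$, and $\varphi(p)\neq\chi(p)$ where $\chi$ is defined.
\end{itemize}
By Hall's theorem, a bipartite graph with $N$ vertices on each side and minimum degree at least $N/2$ has a perfect matching.
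The classes for $\psi$ and $\chi$ have at least six elements, and those for $\varphi$ at least eight.
Hence the permutations exist.
We write $u\leftrightarrow_iv$ for the two visits $u\to_iv$ and $v\to_iu$.

\paragraph{The opening slot:}
The signs are the initial ones.
Layer 1 consists of
\[
w\to_1a_q\to_1a_{q-1}\to_1\cdots\to_1a_1\to_1w
\]
and the same visits with $b$ in place of $a$.
Layer 2 consists of $a_p\leftrightarrow_2b_{\varphi(p)}$ for $p\in[q]$.

\paragraph{The circle phase:}
Let $r(p)\in[q]$ be congruent to $h+1+p$ modulo $q$.
From the definition of $\lambda$,
\[
\lambda(p)+\lambda(p+1)\equiv r(p)\quad(p<q),\qquad \lambda(s)+\lambda(q)\equiv h+1=r(q)\pmod q.
\]
In round $r(p)$ with $p<q$, we divert $a_{p+1}\to_1a_p$ and $b_{p+1}\to_1b_p$.
In round $r(q)$, we divert $a_s\to_2a_q$ and $b_s\to_2b_q$.

\paragraph{The repair slot:}
Layer 1 consists of $a_p\leftrightarrow_1b_{\psi(p)}$ for $p\in[q]$.
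Layer 2 consists of
\[
w\to_2a_s\to_2a_q\to_2w,\qquad w\to_2b_s\to_2b_q\to_2w,
\]
and $a_p\leftrightarrow_2b_{\chi(p)}$ for $p\notin\{s,q\}$.

In all slots so far, every visit not involving $w$ joins super-teams of opposite signs.
Since $a_p$ and $b_p$ have opposite signs, $w$ makes one visit and receives one in each half.

\paragraph{The sorting slot:}
In the normal super-game of $a_{s'}$ and $b_{s'+2}$, we divert both visits of layer 2.

\paragraph{The last slot:}
Let $\{u,v\}=\{a_{q-1},b_{q-2}\}$, where $u$ has sign $+$.
We replace their last super-game as follows.
Take a straight normal super-game of $u$ and $v$, divert both visits of layer 2, and call its four days $T_1,\ldots,T_4$.
Add two days $Z,Z'$ for the games inside $u$, $v$ and $w$, and order the six days as in Table \ref{tab:six}.
When we speak of the half of one of these visits, we mean its half before the reordering.

\begin{table}[ht]
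\centering
\caption{The games of $u$, $v$ and $w$ in the last slot.}
\label{tab:six}
\medskip
$\begin{array}{c|cccccc}
&T_1&Z&T_4&T_2&Z'&T_3\\\hline
u^1&@v^1&u^2&w^1&@v^2&@u^2&v^1\\
u^2&@w^2&@u^1&v^1&@w^1&u^1&w^2\\
v^1&u^1&v^2&@u^2&w^2&@v^2&@u^1\\
v^2&w^1&@v^1&@w^2&u^1&v^1&@w^1\\
w^1&@v^2&w^2&@u^1&u^2&@w^2&v^2\\
w^2&u^2&@w^1&v^2&@v^1&w^1&@u^2
\end{array}$
\end{table}

\paragraph{The bipartite phase:}
We need one visit of each layer for every ordered pair of distinct super-teams.
No visit occurs twice in the $q+4$ slots defined above.
These slots contain all visits among the $a_p$, all visits among the $b_p$, and all visits of layer 1 involving $w$.

In layer 1, the missing visits from $\{a_p\}$ to $\{b_p\}$ form a $(q-4)$-regular bipartite graph, since the identity, $\pi$, $\sigma$ and $\psi$ have been used.

In layer 2, consider the missing visits from $\{a_p\}\cup\{w\}$ to $\{b_p\}\cup\{w\}$, as a bipartite graph with a copy of $w$ on each side.
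Each $a_p$ has made $q+4$ of its $2q$ visits of this layer, and each $b_p$ has received $q+4$.
The visits involving $w$ that have been scheduled in this layer are exactly $w\leftrightarrow_2x$ for
\begin{equation}\label{eq:used}
x\in\{a_1,a_2,a_{q-1},a_q\}\cup\{b_s,b_{s'+2},b_{q-2},b_q\}.
\end{equation}
Hence this graph is also $(q-4)$-regular.

Both statements remain true with $a$ and $b$ interchanged.
We decompose the four graphs into perfect matchings and form $q-4$ slots, each with one matching from each graph.
In each of the two graphs of layer 2, the matchings are used in increasing order of the index of the host of $w$.
The tournament now has $4(1+q+1+1+q-4)+6=2n-2$ days.

\paragraph{The modes:}
For each $v\neq w$, the visits $w\to_1v$ and $w\to_2v$ must take $w^1$ to different teams of $v$.
The same then holds for $w^2$.
Team $w^1$ is away on the first day of a first half and on the second day of a second half.
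Therefore, changing any one of the layer, the half and the mode changes the team of $v$ at which $w^1$ plays.

All slots after round $q$ are straight.
Let $p<q$.
The visits $w\to_2a_p$ and $w\to_2b_p$ come after round $q$, one in a first half and the other in a second half.
Indeed, for $p=s$ both are in the repair slot, and otherwise the hosts have signs $\varepsilon$ and $-\varepsilon$ when they are visited.
The visits $w\to_1a_p$ and $w\to_1b_p$ are in the two halves of round $r(p)$.
Thus one of the two modes of round $r(p)$ is correct for both $a_p$ and $b_p$, and we choose it.

This fixes the mode of round 1, because $r(q)\ne1$.
We give the same mode to the opening slot, whose two halves contain $w\to_1a_q$ and $w\to_1b_q$.
Finally, we choose the mode of round $r(q)$ that is correct for both $a_q$ and $b_q$.
Now every game is played exactly once.

\paragraph{Feasibility:}
The bounded-by-2 constraint follows from the signs, the patterns of $w$, and Tables \ref{tab:games} and \ref{tab:six}.
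The tables contain no repeat.
A switch or a last super-game contains all games between its two super-teams, so it creates no repeat with another slot.
It remains to consider games in visits, on two consecutive days that are not both in the last slot.

If two teams meet on both days, then both change between home and away.
A team of $w$ does so only between the two days of a half, and there its opponents do not.
Hence neither team is in $w$, and the two days belong to consecutive halves.
If these halves have the same mode, then the visits pair teams with equal superscripts on one of the two days and teams with different superscripts on the other, so there is no repeat.
The modes can differ only between two rounds, or between round $q$ and the repair slot.
In these cases no two super-teams other than $w$ meet in both slots; here we use $r(q)\ne q$.
The tournament is therefore feasible.

\subsection{Numbering of the Teams}\label{sec:number}
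We first list the sources of extra distance.
There are $q-1+|K|$ switches, each bounded by \eqref{eq:switch}.
If $n=4q$, the only other sources are the $q$ last super-games, each bounded by \eqref{eq:last}.

If $n=4q+2$, there are $q-1$ last super-games and two further sources.
The first consists of the four teams of $u$ and $v$ in Table \ref{tab:six}.
Each of them replaces two edges of $M$, its own super-team and the one it visits, with a perfect matching between these two super-teams.
Their extra distance is at most
\begin{equation}\label{eq:uv}
4\delta(u,v)+2\delta(u,w)+2\delta(v,w).
\end{equation}
The second is $w$.
Let $v_1,\ldots,v_{4q}$ be its hosts in successive halves, so that $v_{4q-1}=v$ and $v_{4q}=u$, and put $v_0=w$.
The sets $J_{w^1}$ and $J_{w^2}$ together consist of one edge between $v_{j-1}$ and $v_j$ for each $j=1,\ldots,4q-1$, two edges between $w$ and $u$, one between $w$ and $v$, and two copies of $w^1w^2$.
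Apart from these two copies, the second team of every super-team is an end of exactly two of the edges.
Moving all these ends to first teams changes the weight by at most $2d(M)$, and so
\begin{equation}\label{eq:w}
\ex(w^1)+\ex(w^2)\le\sum_{j=1}^{4q-1}\delta(v_{j-1},v_j)+2\delta(u,w)+\delta(v,w)+2d(w).
\end{equation}

Now let $C$ be any Hamilton cycle on $V$.
Choose the first team of each edge of $M$ arbitrarily, and arrange the super-teams in the cyclic order in which their first teams appear on $C$.
Name them
\[
a_1,b_1,a_2,b_2,\ldots,a_q,b_q\ (,w)
\]
in this order, so that $a_p$ is at position $2p-1$ and $b_p$ at position $2p$.
There are $m$ choices of the starting point, which we call \textit{rotations}.

The \textit{span} of two names is the cyclic distance between their positions.
It is at most $q$.
If $x$ and $y$ have span $j$, the triangle inequality shows that the average of $\delta(x,y)$ over the rotations is at most $j\cdot d(C)/m$.
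The average of $2d(x)$ is $2d(M)/m\le d(C)/m$.
We now count the average extra distance in units of $d(C)/m$.

\paragraph{Switches and the last slot.}
The $q-1$ switches in the circle phase have span 1.
The switches in the sorting slot have span 3, except that $a_s,b_{q-2}$ have span at most 8.
The $q$ pairs $a_p,b_{\sigma(p)}$ have span 1, except that $a_1,b_q$ have span at most 2.
The terms $4\delta(\cdot,\cdot)$ in \eqref{eq:switch}, \eqref{eq:last} and \eqref{eq:uv} thus contribute at most
\[
4\bigl((q-1)+(3|K|+5)+(q+1)\bigr)\le14q+14 .
\]
In total, \eqref{eq:switch}, \eqref{eq:last} and \eqref{eq:w} give $2q-1+|K|\le(5q-3)/2$ terms $2d(\cdot)$.
The sum so far is at most $(33q+25)/2$.
For $n=4q$, this is the whole extra distance, and it is at most $18q=9m$.

\paragraph{The super-team $w$.}
For $n=4q+2$, the seven terms $\delta(u,w)$ and $\delta(v,w)$ in \eqref{eq:uv} and \eqref{eq:w} have span at most 5 each.
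It remains to add the spans along the walk $v_0,v_1,\ldots,v_{4q-1}$.
In round $r(p)$ the hosts are $a_p$ and $b_p$.
By \eqref{eq:used}, the hosts in the first two slots of the bipartite phase have indices at most 4.
They are followed by $\{a_p,b_p\}$ for $p=5,\ldots,q-3$, and then by $\{a_{q-2},b_{q-1}\}$.
This gives the following bounds.
\begin{itemize}
\item The first two steps contribute at most 3.
\item The step into round 1 and the step out of round $q$ contribute at most $2q$.
\item The circle phase has $q$ steps of span 1 within the rounds. It has $q-1$ steps between the rounds, one of span at most 4 and the others of span at most 3. They contribute at most $4q-2$.
\item Eight steps lead from the first host of the repair slot to the first host of the third bipartite slot. They stay in positions $1,\ldots,10$, and the first has span 1. They contribute at most 64.
\item The next $q-8$ pairs of steps lead to the first host of index $q-3$, and contribute at most $4(q-8)$.
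\item The last four steps stay in positions $2q-7,\ldots,2q-2$, and contribute at most 20.
\end{itemize}
The walk contributes at most $10q+53$.
Since $q\ge16$, the total is at most
\[
\frac{33q+25}{2}+35+(10q+53)\le32q+16=16m .
\]
The best rotation is no worse than the average, and we obtain our main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge64$ be even, let $d$ be metric, and let $C$ be a Hamilton cycle on the teams.
One of the rotations gives a feasible tournament of total distance at most $\LB+9d(C)$ if $n\equiv0\pmod4$, and at most $\LB+16d(C)$ if $n\equiv2\pmod4$.
In particular, $\OPT\le\LB+16\tau$.
\end{theorem}

\subsection{Analyzing the Approximation Ratio}\label{sec:ratio}
Our algorithm computes $M$, and a cycle $C$ with $d(C)\le3\tau/2$ by Christofides' algorithm \cite{Chr}.
It tries the $m$ rotations and one more numbering, described next, and returns the best tournament.
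By Theorem \ref{thm:main}, its extra distance is at most $24\tau$.

\paragraph{General metrics.}
A set $J_z$ contains each edge of $M$ at most once.
Hence the extra distance is at most the total weight of the edges outside $M$ in the sets $J_z$.
For $n=4q$, their number is
\[
4(2q-1+|K|)\le10q-6\le\tfrac52(n-2).
\]
For $n=4q+2$, one last super-game is replaced with eight edges for $u$ and $v$, and $w$ has at most $4q+2$ such edges.
The number is then at most $14q=\frac72(n-2)$.

Following \cite{ZX22}, assign the edges of $M$ to the names, and choose their first teams, uniformly at random.
Each of the counted edges becomes a uniformly random edge outside $M$, with expected weight at most $\Delta/(n(n-2))$.
The expected extra distance is thus at most $5\Delta/(2n)$ and $7\Delta/(2n)$ in the two cases.
The method of conditional expectations, applied to the weight of the counted edges, gives a numbering that meets this bound.

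\paragraph{Euclidean distances.}
Let the venues lie in $\mathbb R^\kappa$, where $\kappa\ge1$ is fixed.
Let $\Lambda>0$ be their diameter, and put $\rho=\Lambda/(\Delta/n^2)$.
We use the standard fact that $N$ points in a ball of radius $R$ have a spanning tree of weight $O(RN^{1-1/\kappa})$ \cite{Few}.

Choose a team $z$ with $D(z)\le\Delta/n$.
For $j\ge0$, at most $2^{j+1}\Delta/(n\Lambda)$ teams have distance from $z$ in the interval $(2^{-j-1}\Lambda,2^{-j}\Lambda]$.
These teams and $z$ have a spanning tree of weight
\[
O\bigl(2^{-j/\kappa}\Lambda^{1/\kappa}(\Delta/n)^{1-1/\kappa}\bigr).
\]
Teams at distance zero from $z$ are connected at no cost.
Summing over $j$ and doubling the edges, we get
\[
\tau=O\bigl(\Lambda^{1/\kappa}(\Delta/n)^{1-1/\kappa}\bigr)=O\bigl(\rho^{1/\kappa}n^{-1-1/\kappa}\bigr)\cdot\Delta .
\]
Since $\Delta\le\LB\le\OPT$, we have proved the following.

\begin{theorem}\label{thm:ratio}
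For metric distances and even $n\ge64$, the total distance of the tournament found by our algorithm is at most each of the following:
\begin{itemize}
\item $\LB+24\tau$;
\item $(1+5/(2n))\LB$ if $n\equiv0\pmod4$, and $(1+7/(2n))\LB$ if $n\equiv2\pmod4$;
\item $\bigl(1+O(\rho^{1/\kappa}n^{-1-1/\kappa})\bigr)\LB$ if the distances are Euclidean in fixed dimension $\kappa$.
\end{itemize}
\end{theorem}

\subsection{Analyzing the Time Complexity}
The matching $M$, the cycle $C$ and the permutations $\psi,\chi,\varphi$ are found in $O(n^3)$ time.
The regular bipartite graphs are decomposed in $O(n^2\log n)$ time \cite{COS}.
Each of the $m+1$ numberings is evaluated in $O(n^2)$ time.

The method of conditional expectations fixes the $m$ names one at a time, with at most $n$ choices for each.
We maintain, for every team, the sum of its distances to the teams not yet assigned.
There are $O(n)$ counted edges, so for each choice these sums and the conditional expectation are obtained in $O(n)$ time.

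\begin{theorem}\label{thm:time}
Our algorithm is deterministic and runs in $O(n^3)$ time.
\end{theorem}

\section{Tightness of the Bounds}
\subsection{Worst-Case Instances}
Thielen and Westphal \cite{TW12} showed that $\LB$ is not attained in general.
We need this obstruction in a form that applies to each pair of teams separately.
An edge \textit{leaves} a set if exactly one of its ends is in the set.

Consider a feasible tournament with $n\ge4$ and two teams $x,y$.
Suppose that no edge of any $J_z$ leaves $\{x,y\}$.
Then every other team plays at $x$ and at $y$ on consecutive days.
Moreover, the game of $x$ at $y$ is a road trip of a single game, and it is the only such road trip of $x$.
The same holds with $x$ and $y$ interchanged.

Let $x$ play at $y$ on day $t$.
By reversing time if necessary, we may assume that $t$ is not the last day.
On day $t+1$, team $x$ is at home, against a team $z\ne y$ by the no-repeat constraint.
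Team $z$ cannot be at $y$ on day $t$, so it is there on day $t+2$.
Thus $y$ is at home on days $t$ and $t+2$, and the bounded-by-2 constraint forces a road trip of a single game on day $t+1$.
This game must be at $x$, whose opponent is $z$, a contradiction.

All degrees in $J_z$ are odd, so the number of its edges leaving $\{x,y\}$ is even.
We obtain the following lemma.

\begin{lemma}\label{lem:leave}
In a feasible tournament with $n\ge4$, for any two teams $x,y$ there is a team $z$ such that at least two edges of $J_z$ leave $\{x,y\}$.
\end{lemma}

Suppose that $d(M)=0$, and let $\nu(u)$ be the distance from a super-team $u$ to the nearest team outside $u$.
An edge leaving $u$ has weight at least $\nu(u)$, and an edge leaves at most two super-teams.
Lemma \ref{lem:leave} therefore gives
\begin{equation}\label{eq:nn}
\OPT-\LB\ge\sum_{u\in M}\nu(u).
\end{equation}
If all distances between different super-teams are 1, the right-hand side is $n/2=\tau$.

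Next, let $g\ge2$ be an integer with $N=g^\kappa\le n/2$.
Place two teams on each point of $\{1,\ldots,g\}^\kappa$, and all remaining teams on one of these points.
Then $\Lambda=\Theta(g)$, $\LB=\Delta=\Theta(nNg)$ and $\rho=\Theta(n/N)$.
By \eqref{eq:nn}, we have $\OPT-\LB\ge N-1$, which is $\Omega(1/(ng))\cdot\LB$.
As $g$ varies, $\rho$ takes every order of magnitude from 1 to $n$.
This is its whole range, since always $2(n-1)\Lambda\le\Delta\le n^2\Lambda$.

\begin{theorem}\label{thm:tight}
For every even $n\ge4$, there is a metric instance with $\tau>0$ and $\OPT\ge\LB+\tau$.
For fixed $\kappa\ge1$, every sufficiently large even $n$ and every $\rho_0\in[1,n]$, there is an instance in $\mathbb R^\kappa$ with $\rho=\Theta(\rho_0)$ and $\OPT\ge\bigl(1+\Omega(\rho^{1/\kappa}n^{-1-1/\kappa})\bigr)\LB$.
\end{theorem}

\subsection{Random Instances}
Let $\kappa\ge2$ be fixed, and let the venues be independent and uniform in $[0,1]^\kappa$.
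Here $d(M)>0$, and an edge leaving a pair of teams need not cause extra distance, because it may belong to another nearly optimal matching.
We construct a finite configuration in which such an edge always has a cost, whatever happens outside.
We scale the cube by $n^{1/\kappa}$, so that its volume is $n$.

\paragraph{The configuration.}
Put $\eta=1/100$.
There is a constant $R$ such that, for every unit vector $e$, some point $te$ with $2\le t\le R$ is within $\eta$ of $\mathbb Z^\kappa$.
Indeed, by the pigeonhole principle, among sufficiently many of the points $0,2e,4e,\ldots$ two are within $\eta$ modulo $\mathbb Z^\kappa$, and we take their difference.

Take the nonzero points of $\mathbb Z^\kappa$ of norm at most $R+1$.
Move each by at most $\eta$, so that no two of them lie in opposite directions from the origin.
This is possible since $\kappa\ge2$.
Call the resulting set $X$, and put
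\[
c_0=\min_{x,y\in X}\bigl(|x|+|y|-|x-y|\bigr)>0,\qquad\beta=\min\{\eta,c_0/16\}.
\]
Fix $\Theta(n)$ disjoint balls of radius $R+3$ in the cube.
Such a ball with center $o$ is \textit{good} if it contains exactly $|X|+2$ teams: one within $\beta$ of each point of $o+X$, and two within $\beta$ of $o$.
The latter two form its \textit{central pair}.

The probability that a given ball is good tends to a positive constant.
Moving one team changes the number of good balls by at most two, so this number has variance $O(n)$ by the Efron--Stein inequality.
Hence there are $\Omega(n)$ good balls with probability tending to one.

\paragraph{A saving inside a good ball.}
Fix a feasible tournament and a team $z$, and draw $J_z$ with straight segments.
Suppose that two of its edges leave the central pair of a good ball.
We shorten the drawing inside this ball by at least $c=\min\{c_0/2,1/5\}$, without changing the parity of any degree.
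Edges may be subdivided for this purpose.

First suppose that both edges end in the ball.
Write them as $xx'$ and $yy'$, where $x$ and $y$ are central.
Replace them with $xy$ and $x'y'$, discarding loops.
This saves at least $c_0-8\beta\ge c_0/2$.

Otherwise, an edge goes from a central team $x$ to a team outside the ball.
Let $e$ be its direction, choose $t\in[2,R]$ as above, and put $P=x+te$.
Then $P$ is within $2\eta+2\beta\le4\eta$ of a non-central team $y$ of the ball.
Both points $P\pm e/2$ lie on the edge and in the ball.
Take an edge of $J_z$ at $y$; it is different from the edge through $P$.
Every other team is farther than $1/2$ from $y$, so this edge has a point $Q$ with $|Q-y|=1/2$, which also lies in the ball.
Choose $P'\in\{P+e/2,P-e/2\}$ such that $P'-P$ and $Q-y$ make an angle of at most $90^\circ$.
Then $|P'-Q|\le1/\sqrt2+4\eta$.
Replacing the segments $PP'$ and $yQ$ with $Py$ and $P'Q$ saves at least
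\[
1-1/\sqrt2-8\eta>1/5 .
\]

\paragraph{Adding the savings.}
The balls are disjoint, so these changes can be made in all of them at once.
The odd-degree vertices of the resulting multigraph are still exactly the teams.
By Section \ref{sec:lb}, its weight is at least $d(M)$.
Thus $\ex(z)$ is at least $c$ times the number of good balls whose central pair is left by $J_z$.
By Lemma \ref{lem:leave}, every good ball is counted for some $z$.
Every feasible tournament therefore has extra distance $\Omega(n)$ in the scaled cube, that is, $\Omega(n^{1-1/\kappa})$ in the unit cube.

Conversely, $\tau=O(n^{1-1/\kappa})$ for any $n$ points in the unit cube \cite{Few}, and Theorem \ref{thm:ratio} applies.
Also, $\LB=\Theta(n^2)$ with probability tending to one, by the law of large numbers.

\begin{theorem}\label{thm:random}
Let $\kappa\ge2$ be fixed, and let an even number $n$ of venues be independent and uniform in $[0,1]^\kappa$.
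With probability tending to one as $n\to\infty$, both an optimal tournament and the tournament found by our algorithm have total distance
\[
\LB+\Theta(n^{1-1/\kappa})=\bigl(1+\Theta(n^{-1-1/\kappa})\bigr)\LB .
\]
\end{theorem}

\section{Conclusion}
For metric TTP-2 with at least 64 teams, the individually optimal itineraries can be turned into a feasible tournament at a cost of a constant number of tours for the whole league.
This gives ratio $1+o(1/n)$ for Euclidean instances of fixed dimension with $\rho=o(n)$.
Together with our lower bounds, it determines the order of the gap between the optimum and the independent lower bound in fixed dimension, both in the worst case for each $\rho$ and for uniformly random venues in dimension at least two.

The smallest constant $\gamma$ such that $\OPT\le\LB+\gamma\tau$ for all metric instances with $n\ge64$ lies between 1 and 16, and we have not tried to optimize it.
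When a few teams are so remote that $\rho=\Theta(n)$, our ratio is only $1+O(1/n)$.
By Theorem \ref{thm:tight}, a proof of ratio $1+o(1/n)$ for all planar instances would need a lower bound stronger than $\LB$.
Our results do not settle the complexity of solving TTP-2 exactly.

\end{document}
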